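# Jeffreys Mixture for Markov Sources of Growing Order and Alphabet Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Markov chains of fixed order on a fixed alphabet, Takeuchi, Kawabata, and Barron proved that a modified Jeffreys mixture attains the minimax regret $(D/2)\log(n/2\pi)+\log C_J+o(1)$ over all sequences. Here $D$ is the number of parameters and $C_J$ is the Jeffreys integral. We prove a finite-sample form of this theorem in which all constants are absolute. For every order, every alphabet, and every $n\ge D$, the minimax regret and the regret of an explicit modified Jeffreys mixture both obey this formula with remainder $O(D(D/n)^{\delta})$, where $\delta>0$. Hence the order may grow in proportion to $\log n$. When the alphabet size exceeds an absolute constant, the remainder is $O(D^{3/2}/\sqrt n)$ for all orders, and we prove a matching lower bound for $n\ge D^3$. For such alphabets, $D=o(n^{1/3})$ is the exact range in which the formula holds uniformly up to $o(1)$.**

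***Index Terms*—Bayes code, effective resistance, Jeffreys prior, large alphabet, Markov order, minimax regret, stochastic complexity.**

## I. Introduction

We study universal coding and prediction with respect to the $k$th-order Markov chains on $d+1$ symbols, when $k$ and $d$ may grow with the data length $n$. The model has $\ell=(d+1)^k$ contexts and $D=\ell d$ parameters. The regret of a code is its length minus that of the best code of the model in hindsight. We take the worst case over all sequences.

The minimax regret is attained by Shtar'kov's normalized maximum likelihood [2]. Rissanen [3] showed, under regularity conditions, that it is approximated by

$$F_n\stackrel{\rm def}{=}\frac D2\log\frac n{2\pi}+\log C_J,\qquad C_J\stackrel{\rm def}{=}\int\sqrt{\det J(\eta)}\,d\eta, \tag{1}$$

where $J$ is the Fisher information. For memoryless sources, Xie and Barron [4] attained $F_n+o(1)$ on all sequences by giving the Jeffreys prior extra mass near the boundary. The work closest to ours is that of Takeuchi, Kawabata, and Barron [1], whose Theorem 1 does the same for Markov chains. The constant term for Markov chains was also evaluated by Jacquet and Szpankowski [5]; see [6] for its relation to $C_J$. Later work treats general smooth families [7], simpler priors for memoryless sources [8], and higher-order terms for i.i.d. exponential families with restricted data [9].

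These results fix the model and let $n$ grow. In compression and order selection, however, the models in use grow with the data. The construction of [1] leaves little room for this. Its boundary component has weight $((\ell-1)/n)^b$ with $b<1/(2k(2\ell-1))$, and this weight vanishes only if $k\ell=o(\log n)$.

For memoryless sources on growing alphabets, precise asymptotics were found by Szpankowski and Weinberger [10]. For growing Markov models, the bounds known to us are coarser. Context-wise Krichevsky–Trofimov coding [11], [12] gives bounds that leave a term proportional to the number of contexts unresolved. Tatwawadi, Jiao, and Weissman [13] and Han, Jana, and Wu [14] study the order of magnitude of the expected redundancy for large state spaces.

We show that 1) an explicit modified Jeffreys mixture has regret $F_n+o(1)$, and is asymptotically minimax, as long as $D$ is below a fixed power of $n$; 2) the error per parameter vanishes whenever $D=o(n)$; and 3) for all alphabets above an absolute size, the largest uniform range for error $o(1)$ is exactly $D=o(n^{1/3})$, whatever the order.

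## II. Preliminaries

Let $d,k\ge1$, $\mathcal X=\{0,\dots,d\}$, and $L=\mathcal X^k$. We regard $e=(s,x)\in\mathcal E=L\times\mathcal X$ as an edge from the context $e^-=s$ to the context $e^+$ formed by the last $k$ symbols of $sx$. Note that $D\le|\mathcal E|\le2D$ and $k\le D$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Logarithms are natural.

For $f\in\mathbb R^{\mathcal E}$, put $f_s=\sum_{e:e^-=s}f_e$ and $|f|=\sum_ef_e$. Let $\eta_e$ be the transition probability along $e$, and let $H$ be the set of all parameters $\eta$. For $\eta$ in the interior $H^\circ$, let $\mu_s$ be the stationary probability of $s$, and put

$$\nu_e=\nu_e(\eta)\stackrel{\rm def}{=}\mu_{e^-}\eta_e .$$

Fix an initial context $s_0$. If $x^n$ traverses each edge $e$ exactly $N_e$ times, then $p(x^n|\eta)=\prod_e\eta_e^{N_e}$. Let $\hat\eta$ be the maximum likelihood estimate. The maximum regret of a distribution $q$, and the minimax regret [2], are

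$$\bar r_n(q)=\max_{x^n}\log\frac{p(x^n|\hat\eta)}{q(x^n)},\qquad \bar r_n=\log S_n,\qquad S_n=\sum_{x^n}p(x^n|\hat\eta).$$

The Jeffreys prior is [1, eq. (5)]

$$\rho_J(\eta)=\frac1{C_J}\prod_s\mu_s^{d/2}\prod_e\eta_e^{-1/2}. \tag{2}$$

We write $E_J$ and $P_J$ for expectation and probability under $\rho_J$. We use (1) for real $n$ as well.

A vector $f$ is a *circulation* if $\sum_{e:e^+=s}f_e=f_s$ for every $s$. The circulations form a space $\mathcal C$ of dimension $D+1$, which contains the all-ones vector $\mathbf 1$. Let $\mathcal C_+$ be the set of strictly positive circulations. Each $f\in\mathcal C_+$ is uniquely of the form $r\nu(\eta)$, with $r=|f|$ and $\eta_e=\eta_e(f)=f_e/f_{e^-}$. Let $df$ be Lebesgue measure on $\mathcal C$ in the coordinates given by the edges outside a spanning tree. The integer circulations then form a lattice of covolume one.

Let $\mathcal L(f)$ be the matrix given by $(\mathcal L(f)\theta)_s=\sum_{e:e^-=s}f_e(\theta_s-\theta_{e^+})$, and let $T_t(f)$ be its $(t,t)$ cofactor. By the matrix tree theorem [15], $T_t(f)$ is the sum, over spanning trees directed toward $t$, of the product of $f_e$ over the tree. On $\mathcal C$ it does not depend on $t$. We fix one root, write $T$ for its polynomial, and define

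$$W(f)\stackrel{\rm def}{=}T(f)\prod_sf_s^{-1/2}\prod_ef_e^{-1/2}.$$

*Lemma 1:* With $f=r\nu(\eta)$, we have $W(f)\,df=C_J\,r^{D/2-1}\rho_J(\eta)\,dr\,d\eta$.

This change of variables is known in other forms [5], [6], [16]. A proof is in Appendix A.

## III. Results

### A. Minimax Regret

Define

$$B_n(\eta)\stackrel{\rm def}{=}\sum_{e\in\mathcal E}\frac1{1+n\nu_e(\eta)} .$$

This is a smoothed count of the transitions that are expected to occur only a few times in $n$ steps.

*Theorem 1:* There exist absolute constants $K\ge1$, $\delta\in(0,1/2]$, $d_0$, and $C$ with the following property. Let

$$\rho_n(\eta)\stackrel{\rm def}{=}\frac{\rho_J(\eta)\exp(KB_n(\eta))}{E_J\exp(KB_n)},\qquad m_n(x^n)\stackrel{\rm def}{=}\int_Hp(x^n|\eta)\rho_n(\eta)\,d\eta,$$

and let

$$\epsilon_n\stackrel{\rm def}{=}\begin{cases}D^{3/2}/\sqrt n,&d\ge d_0,\\ D\,(D/n)^{\delta},&d<d_0.\end{cases}$$

Then, for all $d,k\ge1$, all $n\ge D$, and all $s_0\in L$,

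$$\bar r_n(m_n)\le\frac D2\log\frac n{2\pi}+\log C_J+C\epsilon_n. \tag{3}$$

The proof, in Section IV, has two parts. The first is a Laplace lower bound that holds for every sequence, with error $C\sum_e1/(N_e+1)+CD^2/n$. The first term grows only with the number of rare transitions, however slowly the empirical chain mixes. The factor $\exp(KB_n)$ pays for this term.

The second part bounds the normalizing constant $E_J\exp(KB_n)$. The difficulty is that $\prod_s\mu_s^{d/2}$ couples all the contexts. For arbitrary alphabets, we compare $\rho_J$ with mixtures of Dirichlet densities at many scales. For large alphabets, we integrate by parts on $\mathcal C_+$ and bound the coupling terms by effective resistances.

Boundary modification of the prior is due to [4], and a multiplicative form of it appears in [7]. Our use of flows of small energy follows Sabot's work on random Dirichlet environments [17].

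### B. Lower Bound

*Theorem 2:* The constants in Theorem 1 can be chosen so that, for all $d,k\ge1$, $n\ge D$, and $s_0\in L$,

$$\bar r_n\ge F_n-C\epsilon_n. \tag{4}$$

If moreover $d\ge d_0$ and $n\ge D^3$, then

$$\bar r_n\ge F_n+c\,D^{3/2}/\sqrt n. \tag{5}$$

*Corollary 1:* Let $d$, $k$, and $s_0$ depend on $n$.

1) If $D=o(n)$, then $\bar r_n$ and $\bar r_n(m_n)$ both equal $F_n+o(D)$.
2) If $D=o(n^{\delta/(1+\delta)})$, then both equal $F_n+o(1)$.
3) They equal $F_n+o(1)$ uniformly over all models with $d\ge d_0$ and $D\le g(n)$ if and only if $g(n)=o(n^{1/3})$.

*Proof:* Only the necessity in 3) needs an argument. Suppose that $g(n)\ge an^{1/3}$ along a subsequence, where $0<a\le1$. Take $d=d_0$ and the largest $k$ with $D\le an^{1/3}$. Then $D\ge an^{1/3}/(d_0+1)$, and (5) keeps $\bar r_n-F_n$ away from zero. ∎

*Remark 1:* For fixed $d$ and $k$, (3) gives the bound of [1, Theorem 1] with a rate. For a binary alphabet, item 2) permits $k\le c\log n$. For a fixed $d\ge d_0$, item 3) permits any $k$ with $\frac13\log_{d+1}n-k\to\infty$.

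*Remark 2:* A condition such as $n\ge D$ is unavoidable. Since $\prod_s\mu_s\le\ell^{-\ell}$, the Dirichlet integral gives $C_J\le(C/D)^{D/2}$. Hence

$$F_n\le(D/2)\log(Cn/D), \tag{6}$$

and $\bar r_n-F_n\ge D$ when $n\le cD$. In particular, logarithmic growth of $k$ is the fastest possible.

## IV. Proof of Theorem 1

We first prove the Laplace bound and then two bounds on $E_J\exp(KB_n)$. In Lemmas 3 and 4, $K\ge1$ is arbitrary, and the constants other than $\delta$ may depend on it. In Section IV-D we fix $K$ using Lemma 2 alone.

### A. Laplace Approximation With Absolute Constants

*Lemma 2:* Let $\alpha\in\mathcal C_+$ and $b=\sum_e1/\alpha_e$. There exist a number $q\in[0,D]$ and a random circulation $f$ with $Ef=\alpha$ and $\alpha/2\le f\le3\alpha/2$, on whose range $f\mapsto\eta(f)$ is one-to-one, such that the following hold. Here $y_e=\eta_e(f)/\eta_e(\alpha)$, and $H_\alpha$ is the range of $\eta(f)$.

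1) $\sum_e\big(|E\log(f_e/\alpha_e)|+|E\log(f_{e^-}/\alpha_{e^-})|\big)\le Cb$.
2) $E\sum_e\alpha_e\log y_e\ge-q/2-Cb$ and $E\sum_ef_e\log y_e\le q/2+Cb$.
3) For every continuous function $\Phi(f)$, regarded as a function on $H_\alpha$,
$$\log\int_{H_\alpha}\exp(\Phi)\rho_J\,d\eta\ge-F_{|\alpha|}+\frac q2+E\Phi(f)-Cb .$$

*Proof:* For $\xi\in\mathcal C$, put $z_e=\xi_e/\alpha_e$, $z_s=\xi_s/\alpha_s$, and $t_e=z_e-z_{e^-}$. The number $z_s$ is the $\alpha$-weighted mean of $z_e$ over the edges leaving $s$, and also over the edges entering $s$. Therefore

$$Q(\xi)\stackrel{\rm def}{=}\sum_e\alpha_et_e^2=\sum_e\alpha_e(z_e-z_{e^+})^2\ge\frac14\sum_e\alpha_e(z_{e^+}-z_{e^-})^2. \tag{7}$$

We work on the $D$-dimensional space $\{\xi\in\mathcal C:\sum_sz_s=0\}$, on which $Q$ is positive definite. Let $\gamma$ be the Gaussian measure on this space with density proportional to $\exp(-Q/2)$. A linear functional $\phi$ has variance $\sup_\xi\phi(\xi)^2/Q(\xi)$ under $\gamma$. In particular, $\operatorname{Var}t_e\le1/\alpha_e$.

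Starting from $s$, append $k$ independent uniform symbols. Let $\varphi_{s,j}(e)$ be the probability that the $j$th edge is $e$, and let $\varphi_s=\sum_{j=1}^k\varphi_{s,j}$. The final context is uniform, so

$$z_s=-\sum_e\varphi_s(e)(z_{e^+}-z_{e^-}).$$

By (7), $\operatorname{Var}z_s\le4\sum_e\varphi_s(e)^2/\alpha_e$. We have $\varphi_{s,j}(e)\le(d+1)^{-j}$ and $\sum_s\varphi_{s,j}(e)=1/(d+1)$. Minkowski's inequality then gives

$$\Big(\sum_s\varphi_s(e)^2\Big)^{1/2}\le\sum_{j\ge1}(d+1)^{-(j+1)/2}\le\frac4{d+1}.$$

It follows that

$$\sum_e(\operatorname{Var}z_e+\operatorname{Var}z_{e^-})\le Cb. \tag{8}$$

Let $A=\{\xi:|z_e|\le1/2\text{ for all }e\}$. Draw $\xi$ from $\gamma$ conditioned on $A$, and put $f=\alpha+\xi$ and $q=EQ(\xi)$. Distinct values of $f$ lie on distinct rays, since $\sum_sf_s/\alpha_s=\ell$.

The Khatri–Šidák inequality [18], [19] states that $\gamma(A_1\cap A_2)\ge\gamma(A_1)\gamma(A_2)$ when $A_1$ is symmetric and convex and $A_2$ is a symmetric slab. It has two consequences here. First, conditioning on $A$ does not increase the absolute moments of a linear functional, so $q\le D$. Second, by (8),

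$$\log\gamma(A)\ge\sum_e\log\gamma(|z_e|\le1/2)\ge-C\sum_e\operatorname{Var}z_e\ge-Cb. \tag{9}$$

Odd functions of $\xi$ have mean zero. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, item 1) follows from (8).

For item 2), note that $y_e-1=t_e/(1+z_{e^-})$, $y_e\in[1/3,3]$, and $f_e=\alpha_e(1+z_{e^-})y_e$. Also, $\sum_{e:e^-=s}\alpha_e(y_e-1)=0$ for every $s$. Expand $\log y$ and $y\log y$ to third order at $y=1$. Each of $-\sum_e\alpha_e\log y_e$ and $\sum_ef_e\log y_e$ then equals $Q/2$, plus a homogeneous cubic polynomial in $\xi$, plus a remainder bounded in absolute value by

$$C\sum_e\alpha_e(t_e^4+t_e^2z_{e^-}^2).$$

The cubic has mean zero. By the Cauchy–Schwarz inequality and (8), the last expression has mean at most $C\sum_e(1/\alpha_e+\operatorname{Var}z_{e^-})\le Cb$.

For item 3), Lemma 1 and the homogeneity of $W$ show that $\rho_J\,d\eta$ is a constant multiple of $W(f)|f|^{-D/2}d\xi$. The constant is determined at $\xi=0$. There, $t_e$ is the differential of $\log\eta_e$, so $|\alpha|$ times the Fisher metric is $Q$. Hence

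$$\exp(F_{|\alpha|})\int_{H_\alpha}\exp(\Phi)\rho_J\,d\eta=\gamma(A)\,E\Big[\exp\Big(\Phi+\frac Q2\Big)\frac{W(f)}{W(\alpha)}\Big(\frac{|\alpha|}{|f|}\Big)^{D/2}\Big]. \tag{10}$$

Let $p_e\in[0,1]$ be the probability that $e$ belongs to a directed spanning tree drawn with weights $\alpha$. Jensen's inequality gives $T(f)\ge T(\alpha)\prod_e(f_e/\alpha_e)^{p_e}$. By item 1), $E\log(T(f)/T(\alpha))\ge-Cb$.

The remaining factors of $W(f)|f|^{-D/2}$ are negative powers of linear functions of $f$. Their expected logarithms are therefore at least their logarithms at $\alpha=Ef$. Item 3) follows from (9) and Jensen's inequality applied to (10). ∎

### B. Boundary Mass for Arbitrary Alphabets

*Lemma 3:* There is an absolute $\delta\in(0,1/2]$ such that, for all $d,k\ge1$ and all real $n\ge D$,

$$\log E_J\exp(KB_n)\le CD(D/n)^\delta .$$

*Proof:* Part I (one scale): Let $\log_+=\max(\log,0)$ and $\The\!a$ be replaced throughout by the function

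$$\Theta(y)=\tfrac18\log_+(1/y)-C_1\min(1,1/y).$$

We show that, for an absolute $C_1\ge1$ and all $u\ge D$,

$$\log E_J\exp\sum_e\Theta(u\nu_e)\le\log(CD)+D^2/u. \tag{11}$$

Let $\mathrm{Dir}_\beta$ be the product over the contexts of the Dirichlet densities with parameters $\beta_e$. Put $u'=u+|\mathcal E|/16$, and define a probability density on $H$ by

$$\Pi(\eta)=\frac1{\log6}\int_{u'/2}^{3u'}\frac{dr}r\int_H\mathrm{Dir}_{r\nu(\eta')}(\eta)\,\rho_J(\eta')\,d\eta' .$$

Fix $\eta\in H^\circ$. Put $g=u\nu(\eta)$ and $\alpha=g+\mathbf 1/16$, so that $|\alpha|=u'$. Let $f$, $b$, and $q$ be as in Lemma 2. We restrict the double integral to $\eta'=\eta(f)\in H_\alpha$ and $r=\sigma|f|$ with $1\le\sigma\le1+1/D$. Stirling's formula, whose error at $x$ is at most $1/(12x)$ for all $x>0$, gives

$$\begin{aligned}\log\mathrm{Dir}_{\sigma f}(\eta)\ge{}&-\frac D2\log2\pi+\frac12\sum_e\log f_e-\frac12\sum_s\log f_s-\sum_e\log\eta_e\\&-\sigma\sum_ef_e\log\frac{\eta_e(f)}{\eta_e}-Cb.\end{aligned}$$

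By item 2) of Lemma 2, the sum multiplied by $\sigma$ has mean at most $q/2+\Delta+Cb$, where $\Delta=\sum_e\alpha_e\log(\eta_e(\alpha)/\eta_e)\ge0$. On the other hand, (2) can be written as

$$\log\rho_J(\eta)=-F_u-\frac D2\log2\pi+\frac12\sum_e\log g_e-\frac12\sum_s\log g_s-\sum_e\log\eta_e.$$

Apply items 1) and 3) for each $\sigma$, use $(\sigma-1)q\le1$, and integrate over $\sigma$. With $l_e=\log(\alpha_e/g_e)$ and $l_s=\log(\alpha_s/g_s)$, we obtain

$$\log\frac{\Pi(\eta)}{\rho_J(\eta)}\ge\frac12\sum_el_e-\frac12\sum_sl_s-2\Delta-Cb-\frac{D^2}u-\log(CD). \tag{12}$$

Convexity of $\log(1+1/y)$ gives $\sum_sl_s\le\sum_el_e/(d+1)\le\frac12\sum_el_e$. Also,

$$\Delta\le\sum_e(\alpha_el_e-\alpha_e+g_e)\le\frac1{16}\sum_el_e,$$

because $g_el_e\le1/16$. Thus the first three terms on the right of (12) sum to at least $\frac18\sum_el_e$. Finally, $b\le16\sum_e\min(1,1/g_e)$ and $l_e\ge\log_+(1/g_e)-(\log16)\min(1,1/g_e)$. Exponentiating (12) and integrating against $\rho_J$ proves (11).

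Part II (averaging over scales): Put $\Lambda=(n/D)^{1/4}$, $n_0=D\Lambda^2$, $V=2\log\Lambda$, and $a=1/(16C_1)$. Let $Z$ be exponential with mean $1/a$, and put $u=n_0\exp(-\min(Z,V))\ge D$.

For $y\ge1$, direct integration gives

$$E(Z-\log y)_+=y^{-a}/a,\qquad E\min(1,\exp(Z)/y)\le2y^{-a}.$$

For $y<1$, the first expectation is $1/a+\log(1/y)$ and the second is one. Replacing $Z$ by $\min(Z,V)$ lowers the first by at most $\Lambda^{-2a}/a$, and does not raise the second. Taking $y=n_0\nu_e$, we get

$$E_Z\Theta(u\nu_e)\ge\frac18\log_+\frac1{n_0\nu_e}-C\Lambda^{-2a}.$$

Also, $E_Z(D^2/u)\le2D\Lambda^{-2a}$.

Let $U$ be the number of edges with $n\nu_e<\Lambda$. For these edges, $n_0\nu_e<1/\Lambda$. The functional $\log E_J\exp(\cdot)$ is convex, so averaging (11) over $Z$ yields

$$E_J\Lambda^{U/8}\le CD\exp(j_0),\qquad j_0=CD\Lambda^{-2a}.$$

We may assume that $\Lambda^{1/16}\ge\exp(K+1)$, since otherwise the lemma follows from $B_n\le2D$. If $U>j_0$, then $U\ge1$, and so

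$$\exp(KU)\le\Lambda^{U/8}\Lambda^{-1/16}\exp(-j_0).$$

Hence $E_J\exp(KU)\le\exp(Kj_0)+CD\Lambda^{-1/16}$. Since $B_n\le U+2D/\Lambda$, the lemma holds with $\delta=\min(a/2,1/64)$. ∎

### C. Boundary Mass for Large Alphabets

Let $h_{st}(\eta)$ be the mean time to reach $t$ from $s$, with $h_{ss}=0$. Let $\tau(\eta)=\max_{s,t}h_{st}\ge1$.

*Lemma 4:* For all sufficiently large $d$, all $k\ge1$, and all real $n\ge D$,

$$\log E_J\exp(KB_n)\le C\frac{D^{3/2}}{\sqrt n},\qquad E_JB_n\ge c\frac{D^{3/2}}{\sqrt n},\qquad E_J\tau\le C\ell^2. \tag{13}$$

The last two bounds will be used in Section V.

*Proof:* Part I (integration by parts): Put $\lambda=D/(2n)$ and $B(f)=\sum_e1/(1+f_e)$. For $a\in\{0,K\}$, let $E_a$ denote expectation under the probability density on $\mathcal C_+$ proportional to

$$W(f)\exp(aB(f)-\lambda|f|).$$

By Lemma 1, under $E_0$ the parameter $\eta$ has law $\rho_J$, and $r=|f|$ is an independent gamma variable with shape $D/2$ and mean $n$. The function $B_r(\eta)$ is convex and decreasing in $r$. Hence $E_a|f|\le n$, and Jensen's inequality gives

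$$\log E_J\exp(KB_n)\le\log E_0\exp(KB)\le KE_KB. \tag{14}$$

Let $w(y)=y^{-1/2}\exp(a/(1+y))$ and $M(y)=\int_0^yw(x)\,dx/(2w(y))$. Then

$$y\le M(y)\le\exp(a)\,y,\qquad M'+Mw'/w=1/2,\qquad |M'|\le C. \tag{15}$$

Give edge $e$ the conductance $M_e=M(f_e)$, ignoring its direction. Let $R_e$ be the effective resistance between $e^-$ and $e^+$, and put $\mathcal R=\sum_eR_e$. Define

$$\zeta_e=\frac{\partial\log T}{\partial f_e}-\frac1{2f_{e^-}}-R_eM'(f_e),\qquad\|v\|^2=\sum_eM_ev_e^2 .$$

By (15), the resistances for $M$ and for $f$ agree up to a constant factor. Lemma 5 in Appendix B therefore gives

$$\|R\|^2+\|\zeta\|^2\le C\mathcal R/d. \tag{16}$$

It also gives $E_a\mathcal R<\infty$, since $B$ is bounded and $E_0(1/r)<\infty$.

Let $\omega(f)\in\mathbb R^{\mathcal E}$ be a smooth field with Jacobian matrix $\partial\omega$. Write $(\nabla\theta)_e=\theta_{e^+}-\theta_{e^-}$, and let $M$ also denote the diagonal matrix with entries $M_e$. Choose $\theta$ to minimize $\|\omega-\nabla\theta\|$, and put $v=\omega-\nabla\theta$. Then $Mv$ is a circulation and $\|v\|\le\|\omega\|$. Since $\mathbf 1$ is a circulation, we also have

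$$\sum_ev_e=\sum_e\omega_e. \tag{17}$$

Let $G$ be the pseudoinverse of $\nabla^{\mathsf T}M\nabla$, and let $P=I-M\nabla G\nabla^{\mathsf T}$. This is the projection onto $\mathcal C$ that annihilates all vectors $M\nabla\theta$. Its diagonal entries are $1-M_eR_e$. Differentiating $Mv$ and applying $P$ removes the term containing the derivative of $\theta$. Thus the divergence of $Mv$ on $\mathcal C$ is

$$\sum_e(1-M_eR_e)M'(f_e)v_e+\operatorname{tr}(PM\,\partial\omega).$$

Integrating by parts, and using (15) and (17), we obtain

$$E_a\Big[\frac12\sum_e\omega_e+\operatorname{tr}(PM\,\partial\omega)\Big]=E_a\sum_eM_ev_e(\lambda-\zeta_e). \tag{18}$$

To justify the absence of boundary terms, insert the cutoff $\prod_e\chi(j^{-1}\log f_e)$, where $\chi$ is smooth, compactly supported, and equal to one near zero. Its derivative along $Mv$ is at most $Cj^{-1}\sum_e|v_e|$ in absolute value, and $|v_e|\le|\omega_e|+\sqrt{R_e}\,\|\omega\|$. For the two fields used below, this bound and all the terms in (18) are integrable, because $E_a(\mathcal R+|f|)<\infty$. We may therefore let $j\to\infty$.

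Part II (resistances): Take $\omega_e=R_e$. Then $\partial\omega=-\Gamma\operatorname{diag}(M'(f_e))$, where $\Gamma$ is the entrywise square of $\nabla G\nabla^{\mathsf T}$. The matrix $\Gamma$ is positive semidefinite, with diagonal entries $R_e^2$. Moreover, $PM=M^{1/2}\tilde PM^{1/2}$ for an orthogonal projection $\tilde P$. Hence

$$|\operatorname{tr}(PM\,\partial\omega)|\le C\operatorname{tr}(M^{1/2}\Gamma M^{1/2})=C\|R\|^2 .$$

By (16), (18), and the Cauchy–Schwarz inequality,

$$\tfrac12E_a\mathcal R\le CE_a\mathcal R/d+C\lambda\,(nE_a\mathcal R/d)^{1/2}.$$

For large $d$, the first term on the right is absorbed on the left. This gives

$$E_a\mathcal R\le\frac{CD^2}{dn},\qquad E_a(\|R\|^2+\|\zeta\|^2)\le\frac{CD^2}{d^2n}. \tag{19}$$

When $a=0$, the conductances are $r\nu$. Since $E_0(1/r)\ge1/n$, the sum $\mathcal R$ for the conductances $\nu$ has Jeffreys mean at most $CD^2/d$. Items 2) and 3) of Lemma 5 now give $E_J\tau\le CD^2/d^2=C\ell^2$.

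Part III (rare transitions): Take $\omega_e=\phi(f_e)$, where

$$\phi(y)=\frac1{M(y)w(y)}\int_0^y\frac{w(x)}{1+x}\,dx .$$

Then $\phi/2+M\phi'=1/(1+y)$, and $\phi(y)$ lies between constant multiples of $(1+y)^{-1/2}$. Consequently $|M\phi'|\le C\phi$ and $\|\omega\|^2\le CD$. The bracket on the left of (18) equals

$$B(f)-\sum_eM_e^2R_e\phi'(f_e),$$

and the last sum is at most $C\|R\|\|\omega\|$ in absolute value. By (19),

$$\Big|E_aB-\lambda E_a\sum_eM_ev_e\Big|\le\frac{CD^{3/2}}{d\sqrt n}. \tag{20}$$

Also, $\lambda E_a|\sum_eM_ev_e|\le C\lambda\sqrt{nD}\le CD^{3/2}/\sqrt n$. Taking $a=K$ and using (14) proves the first bound in (13).

Now take $a=0$, so that $M_e=f_e$. Since $f$ is a circulation,

$$\sum_ef_ev_e=\sum_ef_e\phi(f_e)=\sum_e2\sqrt{f_e}\arctan\sqrt{f_e}\ge\sum_e\min(f_e,\sqrt{f_e}).$$

The first bound in (13) gives $E_JB_{C_2D}\le D/4$ for some constant $C_2$. Hence the expected number of edges with $\nu_e\ge1/(C_2D)$ is at least $D/2$. Independently, $r\ge n/2$ with probability at least $c$. Therefore $E_0\sum_ef_ev_e\ge c\sqrt{nD}$, and (20) gives $E_0B\ge cD^{3/2}/\sqrt n$ for large $d$.

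Finally, $B_r\le(1+n/r)B_n$ and $E_0(n/r)\le2$. Thus $E_0B\le3E_JB_n$, which proves the second bound in (13). ∎

### D. Proof of Theorem 1

Given $x^n$, form $\alpha$ by adding to $N+\mathbf 1$ the edge counts of a shortest path from the final context to $s_0$. Then $\alpha\in\mathcal C_+$, $1\le\alpha_e-N_e\le2$, and $n\le|\alpha|\le n+3D$. With $b=\sum_e1/\alpha_e$, we have

$$\log\frac{p(x^n|\hat\eta)}{p(x^n|\eta(\alpha))}\le\sum_e\Big(N_e\log\frac{N_e}{\alpha_e}-N_e+\alpha_e\Big)\le\sum_e\frac{(\alpha_e-N_e)^2}{\alpha_e}\le4b.$$

Items 1) and 2) of Lemma 2 give $E\sum_eN_e\log y_e\ge-q/2-Cb$. Item 3), applied to $\Phi(f)=\log p(x^n|\eta(f))$, then gives

$$\log\int_{H_\alpha}p(x^n|\eta)\rho_J(\eta)\,d\eta\ge\log p(x^n|\hat\eta)-F_{|\alpha|}-C_3b$$

with an absolute $C_3\ge1$.

On $H_\alpha$ we have $n\nu_e\le3\alpha_e$, and so $b\le4B_n$. Take $K=4C_3$. For every $x^n$ and $s_0$, it follows that

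$$\log\frac{p(x^n|\hat\eta)}{m_n(x^n)}\le F_n+\frac{3D^2}{2n}+\log E_J\exp(KB_n).$$

Since $D^2/n\le\epsilon_n$, Lemmas 3 and 4 yield (3). ∎

## V. Proof of the Lower Bound

Write $\kappa(j)=j^j\exp(-j)$, with $\kappa(0)=1$. Then $p(x^n|\hat\eta)=\prod_e\kappa(N_e)/\prod_s\kappa(N_s)$.

### A. Arbitrary Alphabets

We prove (4) by counting types, as in [5]. By (6) and $\bar r_n\ge0$, we may assume that $n\ge400D$.

Let $N$ be a strictly positive integer vector that is the sum of a circulation and the edge counts of a path from $s_0$ to $t$. By Whittle's formula [20], the number of strings from $s_0$ with counts $N$ is

$$N_t\,T_t(N)\prod_s(N_s-1)!\Big/\prod_eN_e!\,.$$

By Stirling's bounds, their total contribution to $S_{|N|}$ is at least

$$(2\pi)^{-D/2}N_t\,T_t(N)\prod_sN_s^{-1/2}\prod_eN_e^{-1/2}\exp\Big(-\sum_e\frac1{12N_e}\Big). \tag{21}$$

By the integrality theorem for flows, every real circulation is within distance one, in each coordinate, of an integer circulation. Hence $\mathcal C\cap[-1,1]^{\mathcal E}$ contains a measurable fundamental domain $\Omega$ of the integer circulations, and $\Omega$ has volume one.

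For $f\in\mathcal C_+$, let $A(f)$ be the integer circulation with $f+2\cdot\mathbf 1\in A(f)+\Omega$. For each $t$, form $N$ by adding to $A(f)$ a fixed shortest path from $s_0$ to $t$. Distinct pairs $(A,t)$ give distinct $N$, and $f_e+1\le N_e\le f_e+4$. Since $T_t(N)\ge T(f)$ and $N_s/f_s\le\prod_{e:e^-=s}(1+4/f_e)$, the expression (21) is at least

$$(2\pi)^{-D/2}f_t\,W(f)\prod_e(1+1/f_e)^{-5}.$$

Put $n_1=n-\lceil\sqrt{nD}\,\rceil$. If $n_1\le|f|\le n-8D$, then $n_1\le|N|\le n$. Sum over $t$ and integrate over these $f$. Since $S_j$ is nondecreasing in $j$, Lemma 1 and Jensen's inequality give

$$(n-n_1+1)S_n\ge(n-8D-n_1)\exp\Big(F_{n_1}-5E_J\sum_e\log\Big(1+\frac1{n_1\nu_e}\Big)\Big).$$

Lemmas 3 and 4 imply $E_JB_u\le C\epsilon_u$ for all real $u\ge D$. Therefore

$$E_J\sum_e\log\Big(1+\frac1{n_1\nu_e}\Big)=\int_{n_1}^\infty E_JB_u\,\frac{du}u\le C\epsilon_n .$$

Moreover, $F_n-F_{n_1}\le CD^{3/2}/\sqrt n$ and $\log\frac{n-n_1+1}{n-8D-n_1}\le C\sqrt{D/n}$. This proves (4). ∎

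### B. Large Alphabets

Let $d$ be large and $n\ge D^3$, and write $\epsilon=D^{3/2}/\sqrt n\le1$. Let $H_n=\{\eta\in H^\circ:\tau\le n^{5/6}\}$. By Lemma 4,

$$P_J(H_n^c)\le C\ell^2n^{-5/6}\le C\epsilon/d^2,\qquad E_JB_n^2\le2(E_J\exp(KB_n)-1)\le C\epsilon. \tag{22}$$

The Cauchy–Schwarz inequality gives $E_J[B_n;H_n^c]\le C\epsilon/d$. Thus $E_J[B_n|H_n]\ge c\epsilon$ for large $d$.

We need two bounds on the gamma function. The digamma function satisfies $\psi(x+1/2)>\log x$ for $x>0$, and the difference is asymptotic to $1/(24x^2)$. Integrating, we find that, for integers $j\ge0$ and $d\ge4$,

$$-\frac C{j+1}\le\log\frac{\Gamma(j+1/2)}{\sqrt{2\pi}\,\kappa(j)}\le-\frac c{j+1},$$

$$\log\frac{\Gamma(j+(d+1)/2)}{\Gamma(j+1/2)}\ge\int_0^{d/2}\log(j+x)\,dx\ge\frac d2\log(j+1)+\frac{d/4-2}{j+1}.$$

For large $d$, it follows that $\Gamma(j+(d+1)/2)\ge\sqrt{2\pi}\,\kappa(j)(j+1)^{d/2}$.

Draw $\eta$ from $\rho=\rho_J(\cdot|H_n)$, and then $x^n$ from $p(\cdot|\eta)$. The ratio

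$$\frac{p(x^n|\hat\eta)\,\mathrm{Dir}_{N+\mathbf 1/2}(\eta)}{p(x^n|\eta)\rho(\eta)}=P_J(H_n)\,C_J\prod_e\frac{\kappa(N_e)}{\Gamma(N_e+1/2)}\prod_s\frac{\Gamma(N_s+(d+1)/2)}{\kappa(N_s)\,\mu_s^{d/2}}$$

has mean at most $S_n$. By Jensen's inequality,

$$\bar r_n\ge F_n+\log P_J(H_n)+cE\sum_e\frac1{N_e+1}+\frac d2E\sum_s\log\frac{N_s+1}{n\mu_s}. \tag{23}$$

Fix $\eta\in H_n$, and let $N_s(j)$ count the visits to $s$ at times $0,\dots,j-1$. The first-step equations and Kac's formula give

$$h_{ts}-\sum_{e:e^-=t}\eta_eh_{e^+s}=1-\mathbb 1\{t=s\}/\mu_s.$$

Summing along the path shows that, from any initial context,

$$|E_\eta N_s(j)-j\mu_s|\le\tau\mu_s. \tag{24}$$

In particular, $E_\eta N_e\le2n\nu_e$. By convexity, the third term on the right of (23) is at least $cE_J[B_n|H_n]\ge c\epsilon$.

For the last term, the Markov property and (24) give

$$E_\eta N_s(j)^2\le2\mu_s\Big(\sum_{i=1}^jE_\eta N_s(i)+\tau E_\eta N_s(j)\Big)\le\mu_s^2(j^2+j+4j\tau+2\tau^2).$$

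Hence $E_\eta(N_s(j)/(j\mu_s)-1)^2\le C\tau/n$ for $n/3\le j\le n$, from any initial context. Put $Y=N_s/(n\mu_s)$. Chebyshev's inequality, applied successively to two blocks of length $\lfloor n/2\rfloor$, gives $P_\eta(Y<1/8)\le C(\tau/n)^2$. Moreover,

$$\log\frac{N_s+1}{n\mu_s}\ge(Y-1)-C(Y-1)^2-\mathbb 1\{Y<1/8\}\log n .$$

Since $\tau/n\le n^{-1/6}$, the left side has mean at least $-C\tau/n$. By Lemma 4, the last term of (23) is then at least $-CD\ell^2/n=-C\epsilon^2/d^2$.

Together with (22), this gives $\bar r_n\ge F_n+c\epsilon-C\epsilon/d^2$. Enlarging $d_0$ if necessary, we obtain (5). ∎

## VI. Concluding Remark

The Fisher information formula for the minimax regret of Markov chains, and its attainment by a modified Jeffreys mixture, remain valid for models whose size is a power of the data length. For $d\ge d_0$, the critical power is $1/3$. We have not computed $d_0$ or $\delta$. For smaller alphabets, including the binary one, our proof gives a positive power but does not determine the best one. We also leave open whether (5) extends to $D\le n<D^3$.

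## Appendix A
## Jeffreys Prior in Terms of Circulations

*Proof of Lemma 1:* On the positive orthant of $\mathbb R^{\mathcal E}$, use the coordinates $(f_s)_s$ and $\eta$. Lebesgue measure there is $\prod_s(f_s^d\,df_s)\,d\eta$.

Fix $t\in L$. The reduced incidence matrix of a spanning tree has determinant $\pm1$. Hence $df$ is obtained from Lebesgue measure by imposing, with delta functions, the balance equations at the contexts $s\ne t$. For fixed $\eta$, these equations are linear in $(f_s)_{s\ne t}$, with determinant $T_t(\eta)=T(f)/\prod_{s\ne t}f_s$. Therefore

$$df=\frac{\prod_sf_s^{d+1}}{T(f)}\,\frac{df_t}{f_t}\,d\eta .$$

For fixed $\eta$, we have $df_t/f_t=dr/r$. By (2), $C_Jr^{D/2}\rho_J=\prod_sf_s^{d+1/2}\prod_ef_e^{-1/2}$, and the lemma follows. ∎

## Appendix B
## Lemma for Effective Resistances

For positive conductances $M_e$, let $G$ be the pseudoinverse of $\nabla^{\mathsf T}M\nabla$. Put $\|\phi\|_G^2=\phi^{\mathsf T}G\phi$ for vectors $\phi\in\mathbb R^L$ with sum zero. The effective resistance is $R(s,t)=\|\delta_s-\delta_t\|_G^2$, where $\delta_s$ is the unit vector at $s$.

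We use three standard facts [21]. The function $R$ is a metric. The quantity $\|\phi\|_G^2$ is the least energy of a flow with divergence $\phi$ (Thomson's principle). The probability that $e$ lies in an undirected spanning tree drawn with weights $M$ is $M_eR_e$ (Kirchhoff's formula).

*Lemma 5:* Let $R_e=R(e^-,e^+)$ and $\mathcal R=\sum_eR_e$.

1) $\sum_eM_eR_e^2\le C\mathcal R/d$.
2) $R(s,t)\le2\mathcal R/d$ for all $s,t$.
3) If $M=f\in\mathcal C_+$, then $0\le\partial\log T/\partial f_e\le2R_e$ and $\sum_s1/f_s\le2\mathcal R/d$. If $M=\nu(\eta)$, then also $h_{st}\le2R(s,t)$.
4) If $d\ge2$ and $M=\nu(\eta)$, then $E_J\mathcal R<\infty$.

*Proof:* 1) Partition $\mathcal E$ into blocks indexed by $u\in\mathcal X^{k-1}$. The block $u$ consists of the $(d+1)^2$ edges from the contexts $xu$ to the contexts $ux'$. Let $\mathcal R_u$ be the sum of $R_e$ over this block.

Choose the tail $o$ in the block that minimizes $\sum_{x'}R(o,ux')$, and put $r_s=\|\delta_s-\delta_o\|_G$. The sum of $r_s^2$ over the heads is at most $\mathcal R_u/(d+1)$. For a tail $s$, average the inequality $R(s,o)\le R(s,ux')+R(ux',o)$ over $x'$. This shows that the sum of $r_s^2$ over all contexts in the block is at most $3\mathcal R_u/(d+1)$.

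Call an edge of the block *steep at $s$* if its endpoints are $s$ and $s'$ with $r_{s'}<r_s/2$. Suppose that such edges exist at $s$, and let $A_s$ be their total conductance. Send a unit flow from $s$ along them, in proportion to their conductances. Its energy is $1/A_s$. Thomson's principle and the triangle inequality give $r_s\le A_s^{-1/2}+r_s/2$. Hence these edges contribute at most $(4/r_s^2)(3r_s/2)^4\le21r_s^2$ to $\sum_eM_eR_e^2$.

Every other edge of the block satisfies $R_e\le9\min(r_{e^-},r_{e^+})^2$. The edges of a forest can be assigned to distinct endpoints. By Kirchhoff's formula, these other edges therefore contribute at most $9\sum_sr_s^2$. Summing over the blocks proves item 1).

2) Go from $s$ to $t$ by appending $k$ uniform symbols and then the word $t$. The expected number of traversals of any given edge is at most $2\sum_{j\ge1}(d+1)^{-j}=2/d$. Apply the triangle inequality for $R$ and take expectations.

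3) The total conductance at $s$ is at most $2f_s$. So $R_e\ge1/(2f_s)$ for each edge leaving $s$ that is not a loop, and there are at least $d$ of these. This gives the bound on $\sum_s1/f_s$.

Let $A$ be $\mathcal L(f)$ with the row and column of a root deleted. Since $f$ is a circulation, the symmetric part $A_0$ of $A$ is the corresponding submatrix of $\frac12\nabla^{\mathsf T}M\nabla$. For any vector $\phi$, put $\theta=A^{-1}\phi$. Then $\phi^{\mathsf T}\theta=\theta^{\mathsf T}A_0\theta$, and the Cauchy–Schwarz inequality gives

$$\phi^{\mathsf T}A^{-1}\phi\le\phi^{\mathsf T}A_0^{-1}\phi. \tag{25}$$

Add weight $y>0$ to $e$, and add a reversed edge of the same weight. This changes $A$ by $y\phi\phi^{\mathsf T}$, where $\phi$ is $\delta_{e^-}-\delta_{e^+}$ with the root coordinate deleted. Since $T$ increases with every edge weight, (25) gives

$$0\le\partial\log T/\partial f_e\le\phi^{\mathsf T}A^{-1}\phi\le2R_e.$$

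Finally, let $f=\nu$ and take $t\ne s$ as the root. Then $(A^{-1})_{ss}$ is the expected number of visits to $s$ before reaching $t$, starting from $s$, divided by $\mu_s$. By the commute time identity [22, Ch. 2], this equals $h_{st}+h_{ts}$. By (25), it is at most $2R(s,t)$.

4) For a nonempty proper subset $U\subset L$, let $\beta_U$ be the sum of $\nu_e$ over the edges between $U$ and its complement. The edges with $\nu_e\ge\min_U\beta_U/|\mathcal E|$ form a connected spanning subgraph. So it suffices to show that $E_J(1/\beta_U)<\infty$ for each $U$.

There are at least three constant words $x^k$, so two of them lie on the same side of the cut. From a context on the other side, repeatedly appending either of these two symbols gives two edge-disjoint paths that cross the cut. Since $\mathbf 1$ is a circulation, at least two edges also cross in the opposite direction.

Let $\mathcal F$ be a set of four crossing edges. As $d\ge2$,

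$$\prod_s\mu_s^{d/2}\le\prod_{e\in\mathcal F}\mu_{e^-}^{1/4}\le\beta_U\prod_{e\in\mathcal F}\eta_e^{-1/4}.$$

By (2), $\rho_J/\beta_U$ is at most a constant multiple of $\prod_e\eta_e^{-3/4}$, which is integrable on $H$. ∎
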